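# Clustering Once, Clustering Continuously: From One-Shot Protocols to Insertion-Only Distributed Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols that maintain a clustering of distributed streams have been designed one objective at a time. We show that, as far as communication is concerned, it is enough to solve the static problem.

Consider any objective that minimizes, over a fixed finite set of solutions, the maximum or the sum of bounded nonnegative integer losses of the points. Let $L$ bits suffice to name a point or a solution. Suppose that a randomized one-shot protocol on $L+4$ sites ($\Theta(L/\varepsilon)$ sites for sums) estimates the optimal *cost* within a factor $\alpha$ using $D$ bits. Then, on any number $m$ of sites, a $(1+\varepsilon)\alpha$-approximate *solution* can be maintained under insertions with $O(mDL)$ messages, up to logarithmic factors and powers of $1/\varepsilon$. For maxima the protocol is deterministic. For sums it is randomized and assumes a stream fixed in advance. We do not bound local time or storage.

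We also show that the bound for maxima is nearly tight for deterministic protocols when losses are constant, that nearly $L$ sites are needed in the hypothesis for maxima, and that randomness is needed for sums.

## 1 Introduction

Sensors, crawlers and servers gather data in many places at once, and a summary of that data is useful only while it is current. Cormode, Muthukrishnan and Zhuang [7] posed this problem for clustering. Each of $m$ sites receives a stream of points, and a coordinator must always hold a good clustering of their union. They gave protocols for $k$-center, and left other forms of clustering open.

Much more is known about the *one-shot* problem, where the data is static and one answer is required. There are two obvious ways to use a one-shot protocol continuously.

1. Run it after every arrival. This costs more than forwarding the points.

2. Run it whenever the current clustering stops being good. This is the Global-FP algorithm of [7], for which that paper gives no nontrivial communication bound. In general the approach fails, because the protocol may return a fragile solution that the next point destroys.

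One could therefore expect some objectives to be easy to solve once and hard to monitor. We show that this does not happen for objectives that take the maximum or the sum of per-point losses, provided the one-shot protocol works for enough sites.

**Motivating Example.** An operator places $k$ devices so as to cover the positions reported by remote stations. Later the devices acquire types, budgets and forbidden locations, and the goal changes from worst-case to average distance. Each variant would ordinarily need its own monitoring protocol. With our results, it is enough to estimate the optimal cost of each variant on static data. □

**Our Contributions.** Throughout, points are only inserted, the solutions form a fixed finite set, and only communication is charged. The parameters $L$, $D$ and $\alpha$ are as in the abstract.

1. For max objectives, a randomized one-shot $\alpha$-estimate on $L+4$ sites yields a deterministic continuous protocol with ratio $(1+\varepsilon)\alpha$ (Theorem 1).

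2. For sum objectives, an estimate on $\Theta(L/\varepsilon)$ sites yields a randomized continuous protocol with the same ratio, for streams fixed in advance (Theorem 2). In both theorems the cost is linear in $m$ and in $D$.

3. The guarantee for $k$-center rests on a witness of $k+1$ well-separated points. We show that small witnesses are the only reason a max objective can be cheap: for every $\alpha$, witness size determines the randomized one-shot cost on $L+4$ sites, up to factors polynomial in $L$ and the length of a loss (Theorem 3).

4. We give lower bounds on the overhead, on the number of sites in the hypothesis, and on deterministic protocols for sums (Theorems 4–6).

**Outline.** Section 2 gives the models and prior work. Section 3 extracts structural properties of an objective from a one-shot protocol. Section 4 turns them into continuous algorithms. Section 5 gives extensions, Section 6 gives lower bounds, and Section 7 concludes.

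## 2 Preliminaries

### 2.1 Continuous Distributed Model

Each message passes between the coordinator and one of the $m$ sites, so a broadcast costs $m$ messages. All communication caused by one arrival ends before the next arrival. There is no clock: a site acts only when it receives a point or a message. Sites may keep all their points. We write $S$ for the multiset of all points received so far.

**Definition 1.** An *objective* consists of a finite set $U$ of points, a finite set $\mathcal C$ of solutions, and a loss $d:U\times\mathcal C\to\{0,1,\dots,\Delta\}$, where $\Delta\ge2$. All parties know these. For a *max objective*, $\mathrm{cost}(S,C)=\max_{p\in S}d(p,C)$. For a *sum objective*, $\mathrm{cost}(S,C)=\sum_{p\in S}d(p,C)$. The empty set has cost 0. Put
$$\mathrm{OPT}(S)=\min_{C\in\mathcal C}\mathrm{cost}(S,C),\qquad L=\lceil\log_2\max(|U|,|\mathcal C|,2)\rceil .$$

A continuous protocol has *ratio* $\beta$ if, after every arrival, the coordinator holds a solution $C$ with $\mathrm{cost}(S,C)\le\beta\,\mathrm{OPT}(S)$.

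Nothing further is assumed about $d$. The definition covers $k$-center, $k$-median and $k$-means in a finite metric space $X$ with integer distances, where $L=O(k\log|X|)$. It allows any fixed constraint on the set of centers. It also covers fitting lines or subspaces from a finite family. It does not cover the requirement that centers be points that have already arrived.

### 2.2 One-Shot Protocols

**Definition 2.** An *$\alpha$-estimator with $D\ge1$ bits on $h$ sites* is a protocol in which site $j$ holds a fixed multiset $S_j$. The sites share random bits and write at most $D$ bits in total on a common blackboard. For the union $S$ of the $S_j$, the output $v$ satisfies $v\le\mathrm{OPT}(S)\le\alpha v$ with probability at least $2/3$. A point may occur at several sites. For sum objectives, correctness is required only when each site has at most $n$ points.

An estimator may use any number of rounds, and need not find a solution. Comparing $v$ with $R$ distinguishes $\mathrm{OPT}\le R$ from $\mathrm{OPT}>\alpha R$.

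The converse of our reduction is immediate. Given a continuous protocol with ratio $\beta$ and $b$ bits on $h$ sites, feed it the inputs one site after another. Each site then announces its cost under the final solution. This gives a $\beta$-estimator with $O(b+h)$ bits plus one number per site.

We use the following lower bound for multi-party disjointness.

**Fact 1** (Gronemeier [9], Jayram [11]). *There is a constant $c\in(0,1]$ such that the following holds for all $u\ge h\ge2$. Let $h$ players hold sets $X_1,\dots,X_h\subseteq[u]$, promised either to be pairwise disjoint or to have one common element and be otherwise disjoint. A public-coin blackboard protocol that decides which case holds, with error at most $2/5$, needs at least $cu/h$ bits.*

Given an estimator with $D$ bits, we fix $t=\lfloor D/c\rfloor+1=O(D)$. By Fact 1, $D$ bits cannot decide disjointness when $u=ht$.

### 2.3 Prior Work

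Continuous protocols are known for particular objectives, including $k$-center [7] and $k$-median [19]; see [6] for a survey of the model. One-shot clustering has been studied extensively [1, 3, 5]. Woodruff and Zhang [18] found that static lower bounds nearly match the cost of monitoring for several frequency problems. We know of no earlier reduction from one-shot to continuous protocols that preserves the ratio for general objectives.

The closest work is that of Kane, Livni, Moran and Yehudayoff [12]. They characterize when two parties can cheaply decide whether some hypothesis is *exactly* consistent with their data. One of their conditions is that inconsistency has small witnesses, and they prove it necessary using two-party disjointness. In the exact setting, removing any point from a minimal inconsistent set changes the answer. Under approximation, one point may change the optimum too little for the protocol to notice. Theorem 5 shows that two parties then no longer suffice.

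The halving step in Section 4.1 is a known technique. It turns small witnesses into proper learning algorithms [2, 10, 15], and is related to Clarkson's reweighting method [4]. Section 4.2 uses multiplicative weights [16], importance sampling in the style of [14], and standard distributed counters [13]. The new ingredients are the two lemmas of the next section, and the trimmed losses that make these tools apply to an arbitrary sum objective.

## 3 What a One-Shot Protocol Reveals

Our continuous algorithms never run the estimator. They use only the fact that it exists.

### 3.1 Max Objectives

Fix a distribution on solutions, and consider the points that almost all of these solutions serve well. Different points may be served badly by different solutions. The lemma says that a single solution nevertheless serves all of them.

**Lemma 1.** *Suppose a max objective has an $\alpha$-estimator with $D$ bits on $h\ge L+4$ sites, and let $\varphi=1/(2t)$. For any distribution $w$ on $\mathcal C$ and any $R\ge0$, the set*
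$$P(w,R)=\{p\in U:\ \Pr_{Z\sim w}[d(p,Z)>R]\le\varphi\}$$
*satisfies $\mathrm{OPT}(P(w,R))\le\alpha R$.*

*Proof.* Write $P=P(w,R)$ and suppose $\mathrm{OPT}(P)>\alpha R$. We decide disjointness with $u=ht$. Using shared randomness, the players draw $Z_1,\dots,Z_u$ independently from $w$. Player $j$ forms
$$S_j=\{p\in P:\ d(p,Z_i)\le R\text{ for all }i\in X_j\}.$$

If $i$ is a common element, then $Z_i$ has cost at most $R$ on every $S_j$. So the union has optimum at most $R$.

Suppose instead that the $X_j$ are disjoint, and fix $p\in P$. The events $p\notin S_j$ depend on disjoint sets of samples, so they are independent. Event $j$ has probability at most $\varphi|X_j|$. By the inequality of arithmetic and geometric means, $p$ is absent from every site with probability at most
$$\prod_j\varphi|X_j|\le(\varphi u/h)^h=2^{-h}.$$
Since $|P|\le2^L$, the union equals $P$ with probability at least $15/16$. Its optimum then exceeds $\alpha R$.

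Running the estimator therefore decides disjointness with $D$ bits and error at most $1/3+1/16<2/5$. This contradicts Fact 1. □

### 3.2 Sum Objectives

For sums, we cut off the rare large losses of each point. Given a distribution $w$ on $\mathcal C$ and $\varphi\in(0,1)$, let $q(p)$ be the least integer $q\ge0$ with $\Pr_{Z\sim w}[d(p,Z)>q]\le\varphi$. Define the *trimmed loss* and the *score* by
$$\tilde d(p,Z)=\min\{d(p,Z),q(p)\},\qquad a(p)=\mathbb E_{Z\sim w}\,\tilde d(p,Z).$$
Extend $q$, $\tilde d$ and $a$ to multisets by summing over points. If $q(p)\ge1$, its minimality gives $\Pr_w[d(p,Z)\ge q(p)]>\varphi$. Hence
$$\varphi\,q(S)\le a(S)\le q(S).\tag{1}$$

The next lemma says that a small score guarantees a good solution. Moreover, that solution can be drawn without looking at the data.

**Lemma 2.** *Let $0<\eta\le1/10$. Suppose a sum objective has an $\alpha$-estimator with $D$ bits on $h\ge3(L+4)/\eta$ sites, and let $\varphi=\eta^2/(2t)$. For any $w$ and $B>0$ there is a distribution $\pi$ on $\mathcal C$ such that every multiset $S$ with $|S|\le n$ and $a(S)\le B$ satisfies*
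$$\Pr_{C\sim\pi}\big[\mathrm{cost}(S,C)\le(1+9\eta)\alpha B\big]\ge\eta .$$

*Proof.* Put $T=(1+9\eta)\alpha B$, and say that $C$ *serves* $S$ if $\mathrm{cost}(S,C)\le T$. We use the following Chernoff bound twice. A sum of independent $[0,1]$ variables with mean at most $\eta h$ reaches $2\eta h$ with probability at most $e^{-\eta h/3}\le e^{-(L+4)}$. Even after a union bound over $\mathcal C$, this is below $1/16$.

Suppose there is no such $\pi$. There are finitely many multisets with $|S|\le n$ and $a(S)\le B$. By the minimax theorem, there is a distribution on them under which each $C$ serves the random multiset with probability less than $\eta$. Take $h$ independent samples from it. By the Chernoff bound, we can fix multisets $M_1,\dots,M_h$ such that every $C$ serves fewer than $2\eta h$ of them.

Let
$$G=\Big\{Z:\ \sum_j\tilde d(M_j,Z)\le(1+\eta)hB\Big\}.$$
The sum has mean at most $hB$ under $w$, so Markov's inequality gives $w(G)\ge\eta/(1+\eta)\ge\eta/2$. Let $w'$ be $w$ conditioned on $G$. For every point $p$,
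$$\Pr_{Z\sim w'}[d(p,Z)>q(p)]\le2\varphi/\eta=\eta/t.$$

We now decide disjointness with $u=ht$. The players draw $Z_1,\dots,Z_u$ independently from $w'$, using shared randomness. Player $j$ obtains $S_j$ from $M_j$ by deleting every $p$ such that $d(p,Z_i)>q(p)$ for some $i\in X_j$. Let $S$ be the multiset union of the $S_j$.

If $i$ is a common element, every remaining point has $d(p,Z_i)=\tilde d(p,Z_i)$. Since $Z_i\in G$, we get $\mathrm{OPT}(S)\le(1+\eta)hB$.

Suppose instead that the $X_j$ are disjoint, and fix $C$. Let $Y_j$ be the fraction of $\mathrm{cost}(M_j,C)$ that is deleted, with $Y_j=0$ if that cost is zero. The $Y_j$ are independent, and $\mathbb EY_j\le|X_j|\eta/t$. So their sum has mean at most $\eta h$. With probability at least $15/16$, we have $\sum_jY_j<2\eta h$ for all $C$ at once. In that case, summing over the $M_j$ that $C$ does not serve gives
$$\mathrm{cost}(S,C)\ \ge\ T\sum_{j:\ M_j\text{ not served}}(1-Y_j)\ >\ T(1-4\eta)h\ \ge\ \alpha(1+\eta)hB .$$
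The last step uses $(1+9\eta)(1-4\eta)\ge1+\eta$.

The estimator distinguishes the two cases, so it decides disjointness with error below $2/5$. This contradicts Fact 1. □

## 4 Continuous Distributed Clustering

Both algorithms work through increasing guesses $R$ of the optimum. The coordinator broadcasts a solution, and the sites report when it fails. The solution is chosen to suit the data that may still arrive, so that failures are either informative or rare.

### 4.1 Maintaining a Max Objective

**Global Algorithm for Maxima (Global-Max).** The guesses are $0,1,(1+\varepsilon),(1+\varepsilon)^2,\dots$, ending with the first that is at least $\Delta$. Each new guess is announced to the sites. The coordinator then sets $A=\mathcal C$ and repeats the following round.

1. Let $w$ be uniform on $A$. By Lemma 1, choose $C$ with $\mathrm{cost}(P(w,R),C)\le\alpha R$, and broadcast it.
2. Wait until some site holds a point $p$, old or new, with $d(p,C)>\alpha R$. That site sends $p$. If several sites do so, use one of the points.
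3. Delete from $A$ every $Z$ with $d(p,Z)>R$. If $A$ is empty, move to the next guess.

**Theorem 1.** *Suppose a max objective has an $\alpha$-estimator with $D$ bits on $h\ge L+4$ sites. For every $m$ and $0<\varepsilon\le1$, the deterministic algorithm Global-Max has ratio $(1+\varepsilon)\alpha$ on every insertion-only input. It sends $O(\varepsilon^{-1}mDL\log\Delta)$ messages of $O(L)$ bits.*

*Proof.* A reported point lies outside $P(w,R)$, so step 3 deletes more than a $\varphi$ fraction of $A$. Each guess thus lasts at most $1+\varphi^{-1}\ln|\mathcal C|=O(DL)$ rounds. A round costs $O(m)$ messages. There are $O(\varepsilon^{-1}\log\Delta)$ guesses, and no point is reported during the last one.

Whenever the algorithm waits, $\mathrm{cost}(S,C)\le\alpha R$. A guess is abandoned only when every solution has loss above it on some reported point, so the optimum exceeds every abandoned guess. If $R=0$, the cost is zero. If $R=1$, then $\mathrm{OPT}(S)\ge1$ because losses are integers. Otherwise $\mathrm{OPT}(S)>R/(1+\varepsilon)$. □

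### 4.2 Maintaining a Sum Objective

Let $\eta=\varepsilon/23$, and take $\varphi$ from Lemma 2.

**Counters.** To compare a nondecreasing distributed sum with a threshold $\theta>0$, each site reports its part, rounded down to a multiple of $\eta\theta/m$, whenever the rounded value changes. Reports are capped at the first multiple above $\theta$. The counter *fires* when the reported parts add up to more than $\theta$. It fires only if the true sum exceeds $\theta$. Until it fires, the true sum is below $(1+\eta)\theta$. It uses $O(m/\eta)$ messages.

**Global Algorithm for Sums (Global-Sum).** The guesses are $R=(1+\eta)^j/(3\alpha)$ for $j=0,1,\dots$, ending with the first that is at least $n\Delta$. Their number is $g=O(\varepsilon^{-1}\log(\alpha n\Delta))$. For a failure probability $\delta\in(0,1/2]$, put
$$K=\left\lceil\frac{\ln(g|\mathcal C|/\delta)}{\eta^2\varphi}\right\rceil,\qquad B=(1+\eta)(1+3\eta)R,\qquad T=(1+9\eta)\alpha B .$$
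Each guess starts with $w$ uniform on $\mathcal C$, and is abandoned after $K$ epochs. All parties know $w$, and hence $q$, $\tilde d$ and $a$. An epoch proceeds as follows.

1. Start a counter for $a(S)$ with threshold $(1+3\eta)R$. This counter is served first, both now and after each arrival.
2. As long as it has not fired, use the distribution $\pi$ of Lemma 2. Draw $C\sim\pi$, broadcast it, and run a second counter for $\mathrm{cost}(S,C)$ with threshold $T$. Whenever the second counter fires, draw a fresh $C$.
3. When the first counter fires, sample an element $p$ of $S$ with probability $q(p)/q(S)$. To do so, the coordinator collects the sites' totals of $q$ and picks a site, which picks the point. Broadcast $p$. Everyone sets $x(Z)=\tilde d(p,Z)/q(p)\in[0,1]$, multiplies $w(Z)$ by $1-\eta x(Z)$, and renormalizes. This *update* ends the epoch.

**Theorem 2.** *Let $0<\varepsilon\le1$. Suppose a sum objective has an $\alpha$-estimator with $D$ bits on $h\ge69(L+4)/\varepsilon$ sites of at most $n$ points each. For every $m$ and every stream of at most $n$ insertions fixed in advance, with probability at least $1-\delta$, Global-Sum has ratio $(1+\varepsilon)\alpha$ at all times. The expected number of messages is*
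$$O\big(\varepsilon^{-7}\,mD\,(L+\log(g/\delta))\log(\alpha n\Delta)\big),$$
*and each has $O(L+\log(mn\Delta/\varepsilon))$ bits.*

*Proof.* We first bound the communication. Condition on the history at the start of an epoch. The first counter then depends only on the stream. So the last prefix $S^*$ on which it has not fired is determined, independently of the draws in step 2. (If it fires at once, there are no draws.) We have $a(S^*)\le B$. By Lemma 2, each draw has $\mathrm{cost}(S^*,C)\le T$ with probability at least $\eta$, and such a draw lasts for the rest of the epoch.

An epoch therefore has at most $1/\eta$ draws in expectation, and costs $O(m/\eta^2)$ expected messages. There are at most $gK$ epochs, and $K=O(\eta^{-4}D(L+\log(g/\delta)))$. This gives the stated bound. The last guess is never abandoned, since $a(S)\le n\Delta$.

Next we show that a guess $R$ is unlikely to be abandoned while $\mathrm{OPT}(S)\le R$. Let $Z^*$ be optimal for the longest prefix of the stream whose optimum is at most $R$. It does not depend on the random choices, and it has cost at most $R$ on every shorter prefix.

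Consider an update made on such a prefix $S$. Write $\bar x=\mathbb E_{Z\sim w}x(Z)$ and $y=a(S)/q(S)$. By (1), $y\ge\varphi$. The first counter has fired, so $a(S)>(1+3\eta)R$. Averaging over the sampled point,
$$\mathbb E\,\bar x=y,\qquad \mathbb E\,x(Z^*)=\frac{\tilde d(S,Z^*)}{q(S)}\le\frac{R}{q(S)}\le\frac{y}{1+3\eta}.$$
The update multiplies $1/w(Z^*)$ by
$$\frac{1-\eta\bar x}{1-\eta x(Z^*)}=1+\frac{\eta\,(x(Z^*)-\bar x)}{1-\eta x(Z^*)}\le1+\frac{\eta\,x(Z^*)}{1-\eta}-\eta\bar x .$$
Since $\eta\le1/10$, the expectation of this factor is at most
$$1-\eta y\Big(1-\frac1{(1-\eta)(1+3\eta)}\Big)\le1-\eta^2\varphi .$$

Let $I_k$ indicate that guess $R$ has a $k$th update, made on a prefix with optimum at most $R$. Let $w_k$ be the distribution after that update, and read $I_k/w_k(Z^*)$ as 0 when $I_k=0$. The value of $I_k$ is determined before the $k$th point is sampled, and $I_k\le I_{k-1}$. By induction,
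$$\mathbb E\,[I_k/w_k(Z^*)]\le|\mathcal C|(1-\eta^2\varphi)^k .$$
As $w_K(Z^*)\le1$, we obtain $\Pr[I_K=1]\le\delta/g$. So with probability at least $1-\delta$, the optimum exceeds every abandoned guess.

Finally, whenever the algorithm waits,
$$\mathrm{cost}(S,C)<(1+\eta)T=(1+\eta)^2(1+3\eta)(1+9\eta)\,\alpha R<3\alpha R .$$
For the first guess this is less than 1, so the cost is zero. For later guesses $R<(1+\eta)\mathrm{OPT}(S)$. The ratio is thus at most $(1+\eta)^3(1+3\eta)(1+9\eta)\alpha\le(1+23\eta)\alpha=(1+\varepsilon)\alpha$. □

### 4.3 Summary of the Algorithms

| Algorithm | Sites of the estimator | Ratio | Input | Messages |
|---|---|---|---|---|
| Global-Max | $L+4$ | $(1+\varepsilon)\alpha$, always | any insertions | $O(\varepsilon^{-1}mDL\log\Delta)$ |
| Global-Sum | $\Theta(L/\varepsilon)$ | $(1+\varepsilon)\alpha$, with probability $1-\delta$ | insertions fixed in advance | $\tilde O(\varepsilon^{-7}mDL)$, expected |

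Here $\tilde O$ hides logarithmic factors in $\alpha$, $n$, $\Delta$, $1/\varepsilon$ and $1/\delta$. The number of sites of the estimator does not depend on $m$, and neither algorithm needs shared randomness. Both search over $\mathcal C$, so they may take exponential time.

## 5 Extensions

### 5.1 Witnesses

For a max objective, the *witness size* $W(\alpha)$ is the least $W\ge1$ such that every $S\subseteq U$ has a subset $Q$ with $|Q|\le W$ and $\mathrm{OPT}(Q)\ge\mathrm{OPT}(S)/\alpha$. For $k$-center, the furthest point algorithm [8] shows that $W(2)\le k+1$.

**Theorem 3.** *Fix a max objective and $\alpha\ge1$. Let $W=W(\alpha)$, and let $D$ be the least number of bits of an $\alpha$-estimator on $L+4$ sites. Then*
$$\Omega(W/L)\le D\le O(WL^2\log\Delta).$$
*The upper bound is attained by a deterministic protocol that also finds an $\alpha$-approximate solution. Theorem 1 holds with $W$ in place of $D$.*

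*Proof.* Run the rounds of Global-Max on a static set $S$ with one guess $R$, and call this the *test* of $R$. It ends in one of two ways. Either it finds a solution of cost at most $\alpha R$, or the set $Q$ of reported points has $\mathrm{OPT}(Q)>R$.

For the lower bound, we may assume $\mathrm{OPT}(S)>0$. Test the largest integer $R$ with $\alpha R<\mathrm{OPT}(S)$. The first outcome is impossible. So $|Q|=O(DL)$ and $\mathrm{OPT}(Q)\ge R+1\ge\mathrm{OPT}(S)/\alpha$.

For the rest, observe that the conclusion of Lemma 1 holds with $\varphi=1/(W+1)$. Indeed, by a union bound, any $W$ points of $P(w,R)$ have loss at most $R$ under some common solution. The definition of $W$ then gives $\mathrm{OPT}(P(w,R))\le\alpha R$. With this $\varphi$, each guess lasts $O(WL)$ rounds, which proves the last claim.

On a blackboard, all sites can compute $C$ themselves, so a round costs $O(L)$ bits. Binary search over the integers in $[0,\Delta]$ uses $O(\log\Delta)$ tests. It finds an integer $R$ with $\mathrm{OPT}(S)>R-1$ and a solution of cost at most $\alpha R$. Output $v=R$ and this solution. □

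For plain $k$-center, this gives ratio $2+\varepsilon$ with a factor $L$ more messages than the Global-PG algorithm of [7]. Thus a protocol tailored to one objective can be cheaper than the general one.

### 5.2 Multi-Pass Streaming Algorithms

A streaming algorithm with $r$ passes and $s$ bits of memory gives an estimator with $O(hrs)$ bits, since the $h$ sites can pass its memory around $r$ times.

**Corollary 1.** *Suppose a randomized $r$-pass, $s$-bit streaming algorithm estimates $\mathrm{OPT}$ within a factor $\alpha$ with probability $2/3$, on all streams (of length at most $hn$, for sums). Then Theorem 1 or Theorem 2, as appropriate, applies with $D=O(hrs)$.*

In particular, an algorithm that makes many passes over stored data yields a protocol that is correct after every single arrival.

## 6 Lower Bounds

### 6.1 The Overhead

For constant $\Delta$ and $\varepsilon$, Theorem 1 uses $O(mDL)$ messages. For deterministic protocols this is optimal up to a factor $\log^2D$.

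**Theorem 4.** *For arbitrarily large $L$ there is a max objective with losses in $\{1,2\}$ and a deterministic $1$-estimator with $D$ bits on $L+4$ sites, for which every deterministic continuous protocol with ratio below 2 sends $\Omega(mDL/\log^2D)$ messages.*

*Proof.* Take a complete tree of depth $r\ge2$ and arity $s=r^2$. The solutions are its leaves. A point is a pair $(v,i)$, where $v$ is an internal node and $i\in[s]$. Its loss is 1 for the leaves that lie in the subtree of $v$ but outside the subtree of the $i$th child of $v$. Its loss is 2 for all other leaves. Then $L=\Theta(r\log s)$. Distances in $\{1,2\}$ always form a metric, so this is 1-center with prescribed candidate centers.

The estimator works as follows. Each site writes the greatest depth of a node among its points, or says that it has none. A site attaining the maximum writes such a node $v$. Each site then says whether all its points $(v',i)$ with $v'\ne v$ give loss 1 to every leaf under $v$. Finally, the sites in turn list the indices $i$ of their points $(v,i)$, omitting indices already listed. A nonempty input has optimum 1 exactly when all sites say yes and fewer than $s$ indices are listed. This takes $O(L\log r+s\log s)$ bits, so we may take $D=\Theta(s\log s)$.

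The adversary starts with $v$ at the root. In each step, it finds the child $i$ of $v$ whose subtree contains the coordinator's current solution. It then inserts $(v,i)$ at every site, one site after another. After $s-1$ steps it moves to the remaining child. The optimum stays 1, so the coordinator's solution always lies under a child of $v$ that has not been excluded. There are $r(s-1)$ steps.

Every site sends or receives a message in every step. If one did not, it would also have stayed silent had it received the point first. The coordinator would then have kept a solution of cost 2. The total is at least $mr(s-1)=\Omega(mDL/\log^2D)$ messages. □

### 6.2 The Number of Sites

**Theorem 5.** *Let $h\ge2$, and let $u\ge h^3$ be sufficiently large. There is a max objective with $L=\Theta(h\log u)$ and $\Delta=4$ that has a deterministic $2$-estimator with $O(L)$ bits on $h$ sites. On $h+1$ sites, every continuous protocol that has ratio below 4 with probability at least $2/3$ needs $\Omega(u/h)$ bits.*

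*Proof.* The points are the $h$-element subsets of $[u]$. For each $i\in[u]$ there is a solution with loss 4 on the points containing $i$, and loss 1 on the others. For each point $p$ there is a solution with loss 4 on $p$, and loss 2 on the others. A nonempty $S$ has optimum 1 if its points do not cover $[u]$. It has optimum 4 if $S=U$, and optimum 2 otherwise.

On $h$ sites, each site says whether it is empty, and writes an element that its points do not cover, if there is one. If all sites write an element, then any point containing these elements is absent from $S$. The optimum is then at most 2, and we output 1 (or 0 if $S$ is empty). Otherwise the optimum is at least 2, and we output 2.

On $h+1$ sites, take a disjointness instance and give site $j$ all points disjoint from $X_j$. A common element makes the optimum at most 1. If the $X_j$ are disjoint, every point misses one of them, so $S=U$ and the optimum is 4. Fact 1 and the converse reduction of Section 2.2 give a lower bound of $\Omega(u/h)-O(h)=\Omega(u/h)$ bits. □

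Here $u/h=2^{\Omega(L/h)}$, which is superpolynomial in $L$ when $h=o(L/\log L)$. So the $L+4$ sites in Theorem 1 cannot be reduced to $o(L/\log L)$.

### 6.3 Randomness for Sums

**Theorem 6.** *For every constant $\beta\ge1$ and every $n\ge2$, there is a sum objective with $L=O(\log n)$ and $\Delta=O(n)$ that has a deterministic $1$-estimator with $O(h\log n)$ bits on any $h<n$ sites. Every deterministic continuous protocol with ratio $\beta$ sends $n$ messages on some stream of length $n$.*

*Proof.* Let $U=\mathcal C=[n^2]$. Put $d(p,C)=\lceil\beta n\rceil+1$ if $p=C$, and $d(p,C)=1$ otherwise. Any $S$ with fewer than $n^2$ points has $\mathrm{OPT}(S)=|S|$, so the estimator just counts. The adversary always inserts the point equal to the coordinator's current solution, which forces a message after every arrival. □

## 7 Conclusions

For max and sum objectives over a fixed finite set of solutions, a one-shot estimate of the cost on sufficiently many sites can be turned into continuous maintenance of a solution under insertions. The ratio grows by only a factor $1+\varepsilon$. The global strategy of [7], which broadcasts a solution and replaces it when it fails, is therefore sufficient for all these objectives, provided the solution is chosen suitably.

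Several questions remain. Our algorithms are not computationally efficient, and it would be useful to know when the solutions promised by Lemmas 1 and 2 can be found quickly. The dependence on $\varepsilon$ for sums is unlikely to be optimal. Deletions fall outside our results, as do methods such as DBSCAN that are not defined by per-point losses.
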